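# Contextual Queueing Bandits with Few Phases: Minimax Queue Length Regret and the Value of the Backlog

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual queueing bandits, a scheduler learns context-dependent service rates while it works through a queue. Bae and Lee reached queue length regret $\widetilde O(T^{-1/2})$ with an algorithm that has three phases but refits its model in every round. We ask how many phases are needed if the routing rule is frozen within each phase.

For every fixed number of phases and servers, we determine the minimax regret up to constant factors in the horizon $T$, the dimension $d\gtrsim\log T$, and the traffic slack $\epsilon$. Once $T\gtrsim d/\epsilon^3$, two phases give $\Theta(\epsilon^{-5/2}\sqrt{d/T})$. Three phases give $\Theta(\epsilon^{-2}\sqrt{d/T})$, which no policy can improve. The lower bound allows data-dependent phase transitions, any service order, and rules that watch the queue length in real time.

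Finer information about the queue changes the answer. With finitely many contexts, a rule that is fixed in advance and watches the backlog of each context explores well enough that one model fit attains the optimal rate.

## 1 Introduction

Call centers, cloud platforms and multi-model inference services route jobs to servers whose abilities must be learned from data. Replacing a routing rule in such a system means retraining, testing and deploying it. The number of replacements is therefore a cost of its own.

Queueing bandits (Krishnasamy et al., 2016) measure a learner by its expected excess queue length at time $T$. Bae, Kang and Lee (2026) added job contexts and a logistic service model, and proved regret $\widetilde O(T^{-1/4})$. Bae and Lee (2026a) improved this to $\widetilde O(T^{-1/2})$ with CQB-$\eta$-2. That algorithm explores freely, then explores at a rate the queue can absorb, and finally stops random exploration so that the queue recovers by time $T$. Bae and Lee (2026b) obtained the same order in $T$ without knowing the horizon. Both algorithms update their estimates after every service attempt.

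The design of CQB-$\eta$-2 raises a question. Its analysis takes all of its estimation accuracy from the samples of the first two phases. *Could each phase run a frozen rule, and is three the right number of phases?* For cumulative regret in ordinary bandits, no fixed number of batches gives the optimal rate (Perchet et al., 2016). A queue behaves differently, because it forgets old mistakes as long as they fit into its spare capacity.

We answer the question for every fixed number $M\ge2$ of phases. Put
$$
\alpha_M=\frac1{2-2^{1-M}},\qquad T_M=d\,\epsilon^{-2-1/(2^{M-1}-1)},\qquad T_1=\infty .
$$
Thus $T_2=d\epsilon^{-3}$ and $T_3=d\epsilon^{-7/3}$. Under the conditions of Corollary 9, the minimax regret with $M$ phases is
$$
\mathcal R_M(T)\asymp
\begin{cases}
d^{1-\alpha_M}T^{\alpha_M}, & Cd\le T\le cT_M,\\[4pt]
\epsilon^{-2}\max\Big\{\sqrt{d/T},\ \big(\tfrac{d}{\epsilon T}\big)^{1-2^{1-M}}\Big\}, & T\ge CT_M .
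\end{cases}
\tag{1}
$$
The regret grows until about $T_M$ and then falls abruptly to $O(1/\epsilon)$. From about $T_{M-1}$ on, it matches the lower bound for unrestricted policies. So optimal regret takes exactly one more phase than clearing the backlog does.

The paper makes three contributions.

- **Upper bound (Theorem 4).** We give an $M$-phase algorithm that needs no feature diversity. With three phases and $K$ servers, it fits the model twice, does not know $\epsilon$, and has regret $O(\epsilon^{-2}\sqrt{d\min\{K,d\}/T})$ for large $T$. The earlier bounds scale as $\epsilon^{-7/2}$ and $\epsilon^{-9/2}$ and carry logarithmic factors.
- **Lower bound (Theorem 8).** We prove the matching bound for a much larger class of policies. Only the first attempt at each job must follow the frozen rule, and the rule may read order $d$ bits of live information.
- **The value of the backlog (Theorem 12).** Suppose there are $N$ contexts, each with slack $\epsilon$, and $K$ is fixed. A rule that reads only the clock and the per-context backlogs, followed by one fit, has regret $O(\epsilon^{-2}\sqrt{N/T})$ as soon as $T\gtrsim N\epsilon^{-2}\log T$.

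## 2 Preliminaries

### 2.1 Model

There is one queue, initially empty, and there are $K$ servers. At the start of round $t$, a job arrives if $A_t=1$, where $A_t\sim\mathrm{Bern}(\lambda)$ and $\lambda\in(0,1)$. Its context is $x_t\sim\mathcal D$. These variables are independent of each other and of the past.

If the queue is nonempty, the policy then attempts one job on one server. A job with context $x$ attempted on server $a$ leaves with probability
$$
f(x,a)=f_{\theta^*}(x,a),\qquad f_\theta(x,a)=\mu(\langle\phi(x,a),\theta\rangle),\qquad \mu(z)=(1+e^{-z})^{-1}.
$$
The features $\phi(x,a)\in\mathbb R^d$ are known, while $\theta^*$ and $\mathcal D$ are not. Let $Q(t)$ be the number of jobs left after round $t$. Up to a shift of the time index, this is the model of Bae and Lee (2026a). As there, the horizon $T$ is known.

### 2.2 Oracle policy and queue length regret

Write $f^*(x)=\max_a f(x,a)$, and let $a^*(x)$ be a maximizer. The oracle serves a waiting job with the largest $f^*(x)$ on server $a^*(x)$. With $Q^*$ its queue length, the regret is $R_T=\mathbb E[Q(T)-Q^*(T)]$.

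### 2.3 Phased policies

Let $\mathcal H_t$ be generated by the policy's random seed and all observations through round $t$.

**Definition 1.** An *$(M,b)$-policy* has

- stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_M=T$;
- $\mathcal H_{t-1}$-measurable signals $\omega_t\in\{0,1\}^b$;
- routing rules $\rho_1,\dots,\rho_M$, where $\rho_m$ is determined by $\mathcal H_{\tau_{m-1}}$.

A job arriving in round $t\in(\tau_{m-1},\tau_m]$ receives the *label* $\rho_m(t,x_t,\omega_t)\in[K]$. If its first attempt takes place by round $\tau_m$, that attempt must use the labelled server. Nothing else is restricted.

Rules can randomize through the seed. With $b=\lceil\log_2T\rceil$, the signal can be the current queue length. The signal must precede the new context, since otherwise it could simply name the server.

Our algorithms use little of this freedom. Their transition times are deterministic, and every attempt at a job uses its label.

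### 2.4 Assumptions

**Assumption 2.** We have $\|\phi(x,a)\|_2\le1$, and $\theta^*$ lies in a known compact set $\Theta$. Moreover, $\dot\mu(\langle\phi(x,a),\theta\rangle)\ge1/\kappa$ for all $x$, $a$ and $\theta\in\Theta$.

**Assumption 3.** For some $\epsilon>0$, we have $\lambda\,\mathbb E_{x\sim\mathcal D}[1/f^*(x)]\le1-\epsilon$.

Assumption 2 implies $f\ge1/\kappa$. Assumption 3 is the capacity slack of Bae and Lee (2026b). It follows from the *context-wise slack* $f^*\ge\lambda+\epsilon$ assumed by Bae and Lee (2026a).

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\lambda,\kappa,M)$ and may change between occurrences.

## 3 Optimal queue length regret via frozen phases

### 3.1 Motivation and comparison with previous works

For fixed $\lambda$ and $\kappa$ and large $T$, the upper bounds compare as follows. Here $\sigma_0^2\le1/d$ is a feature diversity parameter, and the first row shows the term that leads as $\epsilon\to0$.

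| Algorithm | Regret | Model fits | Knows $T$ |
|---|---|---|---|
| CQB-$\eta$-2 (Bae and Lee, 2026a) | $\widetilde O(\epsilon^{-7/2}d^{3/2}\sigma_0^{-3}/\sqrt T)$ | order $T$ | yes |
| WISE (Bae and Lee, 2026b) | $\widetilde O(\epsilon^{-9/2}d/\sqrt T)$ | order $T$ | no |
| Algorithm 1, $M=3$ | $O(\epsilon^{-2}\sqrt{d\min\{K,d\}/T})$ | 2 | yes |

Over $T$ rounds, the queue can absorb about $\epsilon T$ units of wasted work. Uniform exploration may waste a constant per sample, so it can afford only $\epsilon T$ samples. A middle phase helps because it can avoid servers already known to be poor. Its samples are cheaper, and the same budget buys more of them.

### 3.2 Proposed algorithm

Let $k=\min\{K,d\}$ and $D=kd$. Given a budget $B\ge D$ and a horizon $T\ge4MD$, set
$$
\delta_m=\max\Big\{(D/B)^{1-2^{-m}},\ \sqrt{4MD/T}\Big\},\qquad n_m=\lceil D/\delta_m^2\rceil .
$$
Then $1=\delta_0\ge\delta_1\ge\cdots$. For a distribution $q$ on $[K]$, let $\Sigma_x(q)=\sum_aq_a\phi(x,a)\phi(x,a)^{\mathsf T}$. Its determinant and inverse are taken on the span of $\{\phi(x,a)\}_{a\in[K]}$.

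To *commit* to maps $\hat a(x)\in[K]$ and $v(x)\in[0,1]$ means the following. Each later job is labelled $\hat a(x)$. In each round, the later job with the largest $v(x)$ is served. Earlier jobs are served only when no later job is waiting.

**Algorithm 1.** Start with $\hat f_0\equiv0$.

1. For $m=1,\dots,M-1$, run a phase of $n_m$ rounds.
   - Draw the label $a_t$ of each arrival from $q_m(\cdot\mid x_t)$, where
   $$
   q_m(\cdot\mid x)\in\arg\max_q\Big\{\frac{k}{2\delta_{m-1}}\sum_aq_a\hat f_{m-1}(x,a)+\log\det\Sigma_x(q)\Big\}.
   $$
   - Serve the newest job, and let $O_t\in\{0,1\}$ indicate a departure in round $t$.
   - At the end of the phase, let $\hat\theta_m$ minimize $\sum_tA_t(f_\theta(x_t,a_t)-O_t)^2$ over $\Theta$, where the sum runs over this phase. Put $\hat f_m=f_{\hat\theta_m}$.
2. In phase $M$, commit to $\hat a(x)=\arg\max_a\hat f_{M-1}(x,a)$ and $v(x)=\max_a\hat f_{M-1}(x,a)$.

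The phase lengths adapt the minimax grid of Perchet et al. (2016). The sampling rule is the log-determinant barrier of Foster et al. (2020).

**Theorem 4.** Suppose Assumptions 2 and 3 hold. Let $\Gamma=B+T\delta_{M-1}$ and $\ell=1+(\log T)/d$. Algorithm 1 is an $(M,0)$-policy, and:

1. $R_T\le C\Gamma$.
2. If $\ell\,\Gamma\le c\epsilon T$, then $R_T\le C\delta_{M-1}/\epsilon^2$.

In particular, $M=3$ and $B=D^{1/3}T^{2/3}$ give $R_T\le C\epsilon^{-2}\sqrt{D/T}$ whenever $T\ge CD\ell^3/\epsilon^3$.

### 3.3 Proof of Theorem 4

For a routing kernel $q(\cdot\mid x)$, define its gap by
$$
G(q)=\mathbb E_{x\sim\mathcal D,\,a\sim q(\cdot|x)}[f^*(x)-f(x,a)].
$$
Write $q_M$ for the final map $\hat a$, and let $h=\mathbb E_x|v(x)-f(x,\hat a(x))|$. The next three lemmas are proved in Appendix B. The first controls learning.

**Lemma 5.** There is a random variable $Z\ge1$, determined by the first $M-1$ phases, with $\mathbb P(Z>Cu)\le Me^{-du}$ for all $u\ge1$, such that
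$$
G(q_m)\le12Z\delta_{m-1}\quad(1\le m\le M),\qquad h\le6Z\delta_{M-1}.
$$

Since labels never change, job $t$ needs a geometric number $S_t$ of attempts, with mean $1/f(x_t,a_t)$. Let $Y_t=A_tS_t$, and let $\mathcal G_t$ be generated by $(A_s,x_s,a_s,S_s)_{s\le t}$. The second lemma gives a drift bound for this incoming work.

**Lemma 6.** Suppose $a_t$ is drawn from a $\mathcal G_{t-1}$-measurable kernel with gap $g_t$. Then $\mathbb E[Y_t\mid\mathcal G_{t-1}]\le1-\epsilon+\kappa^2g_t$. Moreover, there is $\eta=c\epsilon\le1/(4\kappa)$ such that
$$
\mathbb E[e^{\zeta(Y_t-1)}\mid\mathcal G_{t-1}]\le e^{\zeta(\kappa^2g_t-\epsilon/2)}\qquad\text{for }\zeta\in\{\eta,2\eta\}.
$$

The third lemma compares the final phase with the oracle. It accounts both for wrong servers and for a wrong service order.

**Lemma 7.** Suppose a policy commits to $(\hat a,v)$ after round $\tau$. Let $Q^{\rm new}(T)$ count the jobs that arrive after $\tau$ and remain after round $T$. On the event $\kappa^2G(\hat a)\le\epsilon/4$,
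$$
\mathbb E[Q^{\rm new}(T)\mid\text{first }\tau\text{ rounds}]\le\mathbb EQ^*(T)+C\,\frac{G(\hat a)+h}{\epsilon^2}.
$$

*Proof of Theorem 4.* We have $n_m\le2D/\delta_m^2\le T/(2M)$, so the algorithm commits at a time $\tau\le T/2$.

If $\delta_{m-1}$ equals the first term in its definition, then $n_m\delta_{m-1}\le2B$. Otherwise $\delta_{m-1}=\delta_{M-1}$. Lemma 5 therefore gives
$$
\sum_{t=1}^Tg_t\le24MZ\Gamma,\qquad \mathbb EZ\le C. \tag{2}
$$

For part 1, $Q(T)$ is at most the remaining work. By Lindley's recursion, this work equals $\max_{s\le T+1}\sum_{t=s}^T(Y_t-1)$. Split each $Y_t$ into its conditional mean and a martingale difference, whose variance is at most $C$. Lemma 6, (2) and Doob's inequality give
$$
\mathbb EQ(T)\le C\Gamma+C\sqrt T\le C\Gamma .
$$

For part 2, let $\mathcal E=\{Z\le C\ell\}$, with $C$ chosen so that $\mathbb P(\mathcal E^c)\le MT^{-3}$. If the constant $c$ in the hypothesis is small enough, (2) gives $\kappa^2\sum_tg_t\le\epsilon T/8$ on $\mathcal E$. The final phase has at least $T/2$ rounds, so also $\kappa^2G(\hat a)\le\epsilon/4$ on $\mathcal E$.

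Suppose a job that arrived by round $\tau$ remains after round $T$. Then the queue has not emptied since that job arrived, so $\sum_{t=s}^T(Y_t-1)>0$ for some $s\le\tau$. On $\mathcal E$ this implies
$$
\sum_{t=s}^T\big(Y_t-1+\epsilon/2-\kappa^2g_t\big)\ge\epsilon T/8 .
$$
By Lemma 6, Markov's inequality and a union bound over $s$, this has probability at most $Te^{-\eta\epsilon T/8}$. Since $\Gamma\ge\sqrt{dT}$, the hypothesis gives $\epsilon^2T\ge c^{-2}\log T$. The probability is thus at most $T^{-3}$.

Combining this with Lemmas 5 and 7 and with $Q(T)\le T$ yields
$$
R_T\le C\delta_{M-1}\mathbb E[Z]/\epsilon^2+(M+1)T^{-2}\le C\delta_{M-1}/\epsilon^2 .
$$

Finally, $M=3$ and $B=D^{1/3}T^{2/3}$ give $\delta_2=\sqrt{12D/T}$ and $\Gamma\le CB$. The last claim then follows from part 2. ∎

## 4 Lower bound analysis for phased policies

A policy might try to escape a poor rule by postponing badly labelled jobs, by watching the queue, or by ending the phase early. None of these devices changes the rate.

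**Theorem 8.** Let $K\ge2$, $\kappa\ge4/(\lambda(1-\lambda))$, $\epsilon\le c$ and $d\ge C(b+1)$. For every $(M,b)$-policy, there is an instance satisfying Assumption 2 and context-wise slack on which
$$
R_T\ge c\cdot
\begin{cases}
d^{1-\alpha_M}T^{\alpha_M}, & Cd\le T\le cT_M,\\[3pt]
\epsilon^{-2}\big(\frac d{\epsilon T}\big)^{1-2^{1-M}}, & T\ge T_M .
\end{cases}
$$
Moreover, if $T\ge d/\epsilon^2$, then every policy, phased or not, has $R_T\ge c\,\epsilon^{-2}\sqrt{d/T}$ on some such instance.

**Corollary 9.** Fix $K\ge2$ and let constants depend on it. Under the conditions of Theorem 8, suppose also that $d\ge\log T$. Then the minimax regret of $(M,b)$-policies over instances satisfying Assumptions 2 and 3 is given by (1).

*Proof.* Theorem 8 gives the lower bounds. For the upper bounds, note that $\ell\le2$ and $D\le Kd$. In the first regime, use part 1 of Theorem 4 with $B=D^{1-\alpha_M}T^{\alpha_M}$, for which $\Gamma\le CB$. In the second, use part 2 with $B$ a small constant multiple of $\epsilon T$. Its hypothesis holds because $T\ge CT_M$ makes $\delta_{M-1}$ a small multiple of $\epsilon$. ∎

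### 4.1 Proof of Theorem 8

**Hard instances.** Let $J=\lfloor d/(2M)\rfloor$ and $p=\lambda+\epsilon\le(1+\lambda)/2$. Contexts are uniform on $[M]\times[J]$, and the first coordinate is called the *group*. Servers $3,\dots,K$ are copies of server 2, and we identify them with it. Each pair $(x,a)$ with $a\in\{1,2\}$ has its own standard basis vector as its feature.

Fix gaps $\Delta_1,\dots,\Delta_M\in(0,\lambda/2]$. For $z\in\{1,2\}^{[M]\times[J]}$, a context $x$ in group $m$ has rate $p$ on server $z_x$ and rate $p-\Delta_m$ on the other server. Let
$$
\Theta=\{\theta:\mu(\theta_i)\in[\lambda/2,(1+\lambda)/2]\text{ for all }i\}.
$$
Then Assumption 2 and context-wise slack hold. If $K=2$ and $2M$ divides $d$, these instances also have the largest possible feature diversity, $\sigma_0^2=1/d$.

Call an arrived job *mishandled by round $L$* if, at the end of that round, it has had no attempt or its first attempt used the slower server. The next two lemmas are proved in Appendix C. The first shows that some frozen rule mishandles many jobs.

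**Lemma 10.** Let $0=L_0<L_1<\dots<L_M\le T$, and let $I_m\subseteq(L_{m-1},L_m]$ be sets of at least $C$ rounds. Suppose $d\ge C(b+1)$ and $L_{m-1}\Delta_m^2\le cd$ for all $m$. For every $(M,b)$-policy, there are $z$ and $m$ such that, in expectation, at least $\lambda|I_m|/(32M^2)$ jobs of group $m$ arrive in $I_m$ and are mishandled by round $L_m$.

The second converts mishandled jobs into regret, whatever the service order. Put $w=\lceil\epsilon^{-2}\rceil$.

**Lemma 11.** Fix any policy and any $z$. Count only jobs from groups whose gap is at least $\Delta$.

1. If $X$ jobs are mishandled by a round $L\le T$, then
$$
R_T\ge\tfrac12\Delta\,\mathbb EX-\epsilon T-\min\{1/\epsilon,\,2\sqrt T\}.
$$
2. For each $\beta>0$ there is $c_\beta>0$, depending also on $\lambda$, with the following property. Let $\epsilon\le c_\beta$ and $T\ge2w$. If in expectation at least $\beta w$ jobs arrive in the last $w$ rounds and are mishandled by round $T$, then $R_T\ge c_\beta\Delta/\epsilon^2$.

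*Proof of Theorem 8.*

**Arbitrary policies.** Let $T\ge d/\epsilon^2$, so that $T\ge2w$. Give every group the gap $\Delta=c\sqrt{d/T}$. Fix a round $t$ and a context $x$, and condition on a job with context $x$ arriving in round $t$. Let $z'$ be $z$ with coordinate $x$ flipped.

Every attempt succeeds with probability at least $\lambda/2$, and there are at least $d/4$ contexts. Hence the expected number of attempts on context $x$ is at most $(2/\lambda)(1+4T/d)$. By the chain rule, the KL divergence between the laws of the history under $z$ and $z'$ is at most $C\Delta^2T/d\le1/2$.

The first attempt on this job cannot be correct under both $z$ and $z'$. By Pinsker's inequality, its two probabilities of being mishandled therefore sum to at least $1/2$. Average over $z$ and $x$, and sum over the last $w$ rounds. Some $z$ then satisfies the hypothesis of Lemma 11(2) with $\beta=\lambda/4$. This proves the last claim of the theorem.

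**Choice of scales.** For $B\ge d$ and a small constant $c_0$, set
$$
L_m-L_{m-1}=\big\lceil d(B/d)^{2-2^{1-m}}\big\rceil,\qquad \Delta_m=c_0(d/B)^{1-2^{1-m}},\qquad I_m=(L_{m-1},L_m].
$$
Then $|I_m|\ge d$, and
$$
L_{m-1}\Delta_m^2\le2Mc_0^2d,\qquad |I_m|\Delta_m\ge c_0B. \tag{3}
$$
Whenever Lemma 10 selects one of these intervals, Lemma 11(1) gives
$$
R_T\ge c_1B-\epsilon T-\min\{1/\epsilon,\,2\sqrt T\}, \tag{4}
$$
where $c_1\in(0,1)$ does not depend on $B$.

**The case $Cd\le T\le cT_M$.** Take $B=d^{1-\alpha_M}T^{\alpha_M}/(2M)$. Then $B\ge d$ and $L_M\le T$, so (4) holds. Since $T_M=d\epsilon^{-1/(1-\alpha_M)}$, the condition $T\le cT_M$ gives $\epsilon T\le c_1B/4$. Since $B\ge\sqrt{dT}/(2M)$ and $d\ge C$, also $2\sqrt T\le c_1B/4$. Thus $R_T\ge c_1B/2$.

**The case $T\ge T_M$.** Take $B=3\epsilon T/c_1$, and let $\bar\Delta=(d/(\epsilon T))^{1-2^{1-M}}$. Then $\bar\Delta\le\epsilon$ and $\Delta_M\ge c\bar\Delta$.

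If $L_{M-1}>T/2$, then (3) gives $\bar\Delta\le C\sqrt{d/T}$, and the bound for arbitrary policies suffices.

Otherwise, redefine $L_M=T$, let $I_M$ be the last $w$ rounds, and apply Lemma 10. If it selects $m<M$, then (4) gives $R_T\ge\epsilon T\ge1/\epsilon\ge\bar\Delta/\epsilon^2$. If it selects $m=M$, then Lemma 11(2) gives $R_T\ge c\bar\Delta/\epsilon^2$. ∎

## 5 Two phases via per-context backlogs

Theorem 8 shows that the total queue length cannot replace a phase when $d\ge C\log T$. We now show that per-context backlogs can replace all the middle phases. A slow server makes jobs pile up, so a fixed rule can move to another server when the pile grows. It never needs to record which attempts succeeded.

Let the context set be $[N]$, and put
$$
n=\lfloor T/(2K)\rfloor,\qquad L=\big\lceil K^{-1}\sqrt{T\log T/N}\big\rceil,\qquad H_a=a(K+1)L .
$$
The *height* of a job is the number of waiting jobs of its context just after it arrives. A round is *owned* by the context of the latest arrival, counting an arrival in that round.

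**Algorithm 2.**

1. Phase 1 consists of windows $a=1,\dots,K$, each of $n$ rounds. In window $a$, *band* $j\in\{0,\dots,K\}$ is the set of heights in $(H_{a-1}+jL,\ H_{a-1}+(j+1)L]$.
   - Label a job $j$ if its height is in a band $j\ge1$. Otherwise label it $a$.
   - Serve the owner's newest job. If the owner has none, serve the newest job in the queue.
2. Call $a$ a *candidate* for context $i$ if every context-$i$ job in window $a$ was labelled $a$. Its score is the fraction of those jobs whose first attempt succeeded, or zero if there were none. In phase 2, commit to a candidate $\hat a(i)$ of highest score, with $v(i)$ equal to that score. Choose arbitrarily if there is no candidate.

**Theorem 12.** Suppose $f\ge1/\kappa$ and context-wise slack holds. If $T\ge CNK^2\epsilon^{-2}\log T$, then Algorithm 2 satisfies
$$
R_T\le C\epsilon^{-2}\sqrt{NK\log(2K)/T}.
$$

The algorithm does not know $\lambda$, $\epsilon$ or $\mathcal D$. On the hard instances of Section 4 with $K=2$, it matches the lower bound for unrestricted policies. It does so from a horizon of order $d\epsilon^{-2}\log T$ on. For every fixed $M$, the threshold $T_M$ has a strictly larger power of $1/\epsilon$.

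### 5.1 Proof of Theorem 12

A band labelled with the best server acts as a ceiling for the backlog. This yields the following lemma, proved in Appendix D.

**Lemma 13.** With probability at least $1-NTe^{-\epsilon L}$, the following holds for every context $i$. The server $a^*(i)$ is a candidate, and at most $H_K$ jobs of context $i$ remain after phase 1.

*Proof of Theorem 12.* Generate the departure in round $t$ by comparing an independent uniform variable $U_t$ with the rate of the pair served. Let $\tilde f(i,a)$ be the average of $\mathbf 1\{U_t\le f(i,a)\}$ over the rounds of window $a$ with a context-$i$ arrival, or zero if there are none. Every phase-1 job is first attempted in its arrival round. So $\tilde f(i,a)$ equals the score of $a$ whenever $a$ is a candidate.

Let $e_i=\max_a|\tilde f(i,a)-f(i,a)|$ and $\bar e=\sum_i\mathcal D(i)e_i$. Apply Hoeffding's inequality given the arrivals, and then average over the binomial sample size. For $y\in[0,1]$,
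$$
\mathbb P(e_i>y)\le2K\exp\big(-\lambda\mathcal D(i)n(1-e^{-2y^2})\big)\le2Ke^{-\lambda\mathcal D(i)ny^2/2}.
$$
Since $\sum_i\sqrt{\mathcal D(i)}\le\sqrt N$, this gives $\mathbb E\bar e\le C\sqrt{NK\log(2K)/T}$. It also gives, with probability at least $1-T^{-3}$,
$$
\bar e\le C\sqrt{NK\log T/T}\le\epsilon/(8\kappa^2).
$$
Let $\mathcal E$ be the intersection of this event with that of Lemma 13. The hypothesis on $T$ gives $\epsilon L\ge5\log T$, so $\mathbb P(\mathcal E^c)\le2T^{-3}$. On $\mathcal E$ we have $G(\hat a)\le2\bar e$ and $h\le\bar e$, so Lemma 7 applies.

It remains to clear the jobs from phase 1. On $\mathcal E$ there are at most $NH_K\le4K\sqrt{NT\log T}$ of them, which is a small constant multiple of $\epsilon T$. Given the past, their remaining requirements are independent geometric variables with means at most $\kappa$. Let $W$ be their sum.

One of these jobs remains after round $T$ only if $W+\sum_{t>Kn}(Y_t-1)>0$. By Lemma 6, this has conditional probability at most
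$$
\exp(C\eta NH_K-\eta\epsilon T/8)\le e^{-\eta\epsilon T/16}\le T^{-3}.
$$
Hence $R_T\le C\,\mathbb E[\bar e]/\epsilon^2+3T^{-2}$, which proves the theorem. ∎

## 6 Conclusion

We determined how queue length regret at a known horizon depends on the number of frozen routing rules. For long horizons, three phases are optimal and two lose a factor $\epsilon^{-1/2}$. Watching the total queue length does not change this, while watching per-context backlogs does.

Our bounds are tight in $(T,d,\epsilon)$ for fixed $K$, $M$, $\lambda$ and $\kappa$. We do not claim optimal dependence on those four parameters. It remains open whether a simple backlog rule suffices for infinitely many contexts, or under capacity slack alone.

## References

- Bae, S., Kang, G. and Lee, D. (2026). Queue length regret bounds for contextual queueing bandits. arXiv:2601.19300.
- Bae, S. and Lee, D. (2026a). Algorithm for contextual queueing bandits with rate-optimal queue length regret. arXiv:2606.09668.
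- Bae, S. and Lee, D. (2026b). Learning while scheduling jobs under context-dependent service rates: An anytime rate-optimal algorithm. arXiv:2610.06006.
- Bartlett, P., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics* 33.
- Duchi, J. and Wainwright, M. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. Preprint.
- Foster, D., Gentile, C., Mohri, M. and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Freund, D., Lykouris, T. and Weng, W. (2023). The transient cost of learning in queueing systems. arXiv:2308.07817.
- Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Huang, R., Lyu, Z., Zhu, X. and Huang, Z. (2026). Few batches or little memory, but not both. arXiv:2603.13742.
- Krishnasamy, S., Sen, R., Johari, R. and Shakkottai, S. (2016). Regret of queueing bandits. *NeurIPS*.
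- Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* 44.
- Shanthikumar, J. G. and Yao, D. (1992). Multiclass queueing systems: Polymatroidal structure and optimal scheduling control. *Operations Research* 40.
- Simchi-Levi, D. and Xu, Y. (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.
- Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research* 47.
- Stahlbuhk, T., Shrader, B. and Modiano, E. (2021). Learning algorithms for minimizing queue length regret. *IEEE Transactions on Information Theory* 67.
- Xu, Y. and Zeevi, A. (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. Preprint.
- Zhang, Z., Ji, X. and Zhou, Y. (2021). Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057.

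## Appendix A Related work

**Queueing and contextual queueing bandits.** Krishnasamy et al. (2016) identified an early stage of growing regret and a late stage of decay. Freund et al. (2023) quantified the transient cost of learning. Stahlbuhk et al. (2021) use the queue state to time exploration while continually updating their estimates.

Splitting the regret at an exploration cutoff is the idea of Bae and Lee (2026a). Bae and Lee (2026b) brought in a workload analysis under capacity slack. They also proved a lower bound of order $\epsilon^{-2}\min\{1,\min\{d,\log K\}/\sqrt T\}$ from errors that persist for $\Theta(\epsilon^{-2})$ rounds. Lemma 11(2) uses that mechanism, and the last claim of Theorem 8 adds a factor $\sqrt d$ for fixed $K$. These works place no limit on policy updates.

**Limited adaptivity.** The exponent $\alpha_M$, the grid and the pigeonhole argument over phases come from batched bandits (Perchet et al., 2016; Gao et al., 2019). For fixed $K$, the first line of (1) agrees up to logarithms with the cumulative regret rate of Zhang et al. (2021). Simchi-Levi and Xu (2019) treat switching constraints, and Huang et al. (2026) limit the memory of a batched learner. To our knowledge, the thresholds $T_M$, the phase-dependent rate in the second line of (1), and the separation between total and per-context backlog are new.

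**Tools.** The induction in Lemma 5 follows Simchi-Levi and Xu (2022); see Xu and Zeevi (2020) for a related treatment of large action sets. The integration over priority levels in Lemma 7 is a form of the classical conservation-law argument (Shanthikumar and Yao, 1992).

## Appendix B Deferred proofs for Section 3

### B.1 Proof of Lemma 5

**Regression error.** Condition on the phases before phase $m<M$. Each arrival is attempted at once, so the observations $(A_t,x_t,a_t,A_tO_t)$ in phase $m$ are i.i.d. Let $P$ be their law, and define
$$
\psi_\theta=A\big[(f_\theta-O)^2-(f-O)^2\big]\in[-1,1].
$$
Then $P\psi_\theta=\lambda\,\mathbb E_{x,a\sim q_m}(f_\theta-f)^2$ and $P\psi_\theta^2\le4P\psi_\theta$.

Since $\dot\mu$ is unimodal, Assumption 2 gives, for $\theta\in\Theta$,
$$
\kappa^{-1}|\langle\phi,\theta-\theta^*\rangle|\le|f_\theta-f|\le|\langle\phi,\theta-\theta^*\rangle|. \tag{5}
$$
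So $P\psi_\theta\le r$ implies $\|\theta-\theta^*\|_{\bar\Sigma}\le\kappa\sqrt r$, where $\bar\Sigma=P[A\phi\phi^{\mathsf T}]$.

The function $\psi_\theta$ is 1-Lipschitz in $A\langle\phi,\theta-\theta^*\rangle$ and vanishes when this argument is zero. By the contraction and Cauchy–Schwarz inequalities, the Rademacher average of $\{\psi_\theta:P\psi_\theta\le r\}$ is at most $\kappa\sqrt{rd/n_m}$.

The empirical mean of $\psi_{\hat\theta_m}$ is nonpositive. For $u\ge1$, Lemma 14 thus gives, with probability at least $1-e^{-du}$,
$$
\varepsilon_m^2:=\mathbb E_{x,a\sim q_m}(\hat f_m-f)^2\le Cdu/n_m .
$$
Set $Z=\max\{1,\max_{1\le m<M}\kappa^2k\varepsilon_m^2/\delta_m^2\}$. Its tail bound follows from $kd/n_m\le\delta_m^2$.

**Change of kernel.** Let $\hat G_m$ be the gap computed with $\hat f_m$ in place of $f$, and let $\mathrm{err}_m(q)=\mathbb E_{x,a\sim q}|\hat f_m-f|$. Write $\Sigma=\Sigma_x(q_m(\cdot\mid x))$.

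At the maximizer $q_m(\cdot\mid x)$, the derivative toward each vertex $a$ of the simplex is nonpositive. The feature span has dimension at most $k$, so
$$
\|\phi(x,a)\|_{\Sigma^{-1}}^2\le k+\frac k{2\delta_{m-1}}\Big(\sum_{a'}q_m(a'\mid x)\hat f_{m-1}(x,a')-\hat f_{m-1}(x,a)\Big). \tag{6}
$$
Taking $a$ greedy for $\hat f_{m-1}$ shows that $\hat G_{m-1}(q_m)\le2\delta_{m-1}$. By (5),
$$
|\hat f_m-f|(x,a)\le\kappa\,\|\phi(x,a)\|_{\Sigma^{-1}}\Big(\sum_{a'}q_m(a'\mid x)(\hat f_m-f)^2(x,a')\Big)^{1/2}.
$$
Average over $x$ and $a\sim q$, and apply Cauchy–Schwarz and (6). For every kernel $q$,
$$
\mathrm{err}_m(q)\le\delta_m\sqrt{Z\Big(1+\frac{\hat G_{m-1}(q)}{2\delta_{m-1}}\Big)}\le\delta_m\Big(Z+\frac{\hat G_{m-1}(q)}{4\delta_{m-1}}\Big). \tag{7}
$$

**Induction.** We claim that, for every $q$ and $0\le m<M$,
$$
\mathrm{err}_m(q)\le G(q)/2+2Z\delta_m. \tag{8}
$$
This is trivial for $m=0$. Assume it for $m$, and let $\bar a$ be greedy for $\hat f_m$. By the definitions,
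$$
\hat G_m(q)\le G(q)-G(\bar a)+\mathrm{err}_m(\bar a)+\mathrm{err}_m(q),
$$
$$
G(q)\le\hat G_m(q)+\mathrm{err}_m(a^*)+\mathrm{err}_m(q).
$$
Substituting (8) gives
$$
\hat G_m(q)\le\tfrac32G(q)+4Z\delta_m,\qquad G(q)\le2\hat G_m(q)+8Z\delta_m. \tag{9}
$$
The first inequality in (9), together with (7) and $\delta_{m+1}\le\delta_m$, gives $\mathrm{err}_{m+1}(q)\le\frac38G(q)+2Z\delta_{m+1}$. This proves (8).

The second inequality in (9) gives $G(q_m)\le12Z\delta_{m-1}$ for $m<M$, and $G(q_M)\le8Z\delta_{M-1}$. Finally, (8) gives $h=\mathrm{err}_{M-1}(q_M)\le6Z\delta_{M-1}$. ∎

### B.2 Proof of Lemma 6

The bound on the mean follows from Assumption 3 and $1/f-1/f^*\le\kappa^2(f^*-f)$.

The variable $S_t$ is dominated by a geometric variable of mean $\kappa$. So for $0\le\zeta\le1/(2\kappa)$, the inequality $e^y\le1+y+y^2e^{|y|}$ gives
$$
\mathbb E[e^{\zeta(Y_t-1)}\mid\mathcal G_{t-1}]\le\exp\big(\zeta(\kappa^2g_t-\epsilon)+C\zeta^2\big).
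$$
Choose $\eta=c\epsilon\le1/(4\kappa)$ with $2C\eta\le\epsilon/2$. ∎

### B.3 Proof of Lemma 7

**Coupling.** Condition on the first $\tau$ rounds. Run an oracle queue that is independent of them and sees the learner's arrivals after round $\tau$. For $t>\tau$, write $r_t=f(x_t,\hat a(x_t))$, $r_t^*=f^*(x_t)$ and $v_t=v(x_t)$.

Let $S_t^*$ be the oracle's requirement for job $t$. Given $x_t$, set $S_t=S_t^*$ with probability $r_t/r_t^*$. Otherwise, add to $S_t^*$ an independent geometric variable with parameter $r_t$. Then $S_t$ is geometric with parameter $r_t$, as required. Put
$$
\xi_t=A_t\big(S_t-S_t^*+|v_t-r_t|S_t\big).
$$
All parameters are at least $1/\kappa$, and $\eta\le1/(4\kappa)$. Hence
$$
\mathbb E[\xi_te^{\eta Y_t}]\le C(G(\hat a)+h). \tag{10}
$$

**Comparison at each priority level.** Let $W_t$ be the remaining work of the new jobs after round $t$. Let $\sigma$ be the last $t\in[\tau,T]$ with $W_t=0$.

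For $u\in[0,1]$, let $W(u)$ be the final remaining work of new jobs with $v_t>u$. Let $W^*(u)$ be the final remaining work of oracle jobs with $f^*(x_t)>u$. In each queue these jobs have preemptive priority over all others, so their work obeys Lindley's recursion. The learner's recursion is zero at time $\sigma$. Therefore
$$
W(u)\le W^*(u)+\sum_{t>\sigma}A_t\big(S_t\mathbf 1\{v_t>u\}-S_t^*\mathbf 1\{r_t^*>u\}\big)^+ .
$$
Let $\mathrm{rem}_t$ and $\mathrm{rem}_t^*$ be the final remaining requirements of job $t$ in the two queues. Integrating over $u$ and using $r_t\le r_t^*$ gives
$$
\sum_{t>\tau}v_t\,\mathrm{rem}_t\le\sum_tf^*(x_t)\,\mathrm{rem}_t^*+\sum_{t>\sigma}A_t\big(S_t-S_t^*+(v_t-r_t)^+S_t\big).
$$
New jobs that arrived by round $\sigma$ have left, so
$$
\sum_{t>\tau}(r_t-v_t)\,\mathrm{rem}_t\le\sum_{t>\sigma}A_t(r_t-v_t)^+S_t .
$$
Add the last two inequalities and take expectations. By memorylessness, a waiting job's remaining requirement times its rate has conditional mean one. Thus
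$$
\mathbb EQ^{\rm new}(T)\le\mathbb EQ^*(T)+\sum_{t>\tau}\mathbb E[\xi_t\mathbf 1\{t>\sigma\}].
$$

**The last busy period.** The variables $Y_t$ with $t>\tau$ are i.i.d. By Lemma 6, $\mathbb Ee^{\zeta(Y_t-1)}\le e^{-\zeta\epsilon/4}$ for $\zeta\in\{\eta,2\eta\}$. The maximal inequality for the time-reversed walk gives $\mathbb P(W_t\ge y)\le e^{-2\eta y}$. Hence $\mathbb Ee^{\eta W_t}\le2$.

If $t>\sigma$, then $W_{t-1}+\sum_{j=t}^T(Y_j-1)=W_T>0$. By independence,
$$
\mathbb E[\xi_t\mathbf 1\{t>\sigma\}]\le2\,\mathbb E[\xi_te^{\eta Y_t}]\,e^{-\eta\epsilon(T-t)/4}.
$$
Sum over $t$, and use (10) and $\eta=c\epsilon$. ∎

## Appendix C Deferred proofs for Section 4

### C.1 Proof of Lemma 10

Draw $z$ uniformly, and let $z^m$ be its block for group $m$. Fix the other blocks, and compare with the reference instance in which both servers have rate $p$ on group $m$. Each round contributes at most $\Delta_m^2/(p(1-p))$ to the KL divergence. The reference does not depend on $z^m$, and the blocks are independent. So the mutual information satisfies
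$$
I(z^m;\mathcal H_{L_{m-1}})\le CL_{m-1}\Delta_m^2 .
$$

For $t\in I_m$, let $\hat z_t=(\rho_m(t,x,\omega_t))_{x\in\text{group }m}$ on the event $\tau_{m-1}\le L_{m-1}$. Off this event, let $\hat z_t$ be a fixed vector. Then $\hat z_t$ is a function of $\mathcal H_{L_{m-1}}$ and $\omega_t$, so
$$
I(z^m;\hat z_t)\le CL_{m-1}\Delta_m^2+b\log2 .
$$
Call round $t$ *informed* if $\hat z_t$ and $z^m$ differ in at most $J/4$ coordinates. We have $J\ge d/(4M)$. By the hypotheses and Lemma 15, each round is informed with probability at most $1/(8M)$. By Markov's inequality, with probability at least $1-1/(4M)$, at most half of the rounds in $I_m$ are informed.

Let $X_m$ count the rounds $t\in I_m$ in which a group-$m$ job arrives and $\hat z_t$ is wrong at its context. Given $z$ and $\mathcal H_{t-1}$, a round that is not informed contributes with probability at least $\lambda/(4M)$.

The difference between $X_m$ and the sum of its conditional probabilities has variance at most $|I_m|$. By Chebyshev's inequality and $|I_m|\ge C$,
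$$
\mathbb P\Big(X_m<\frac{\lambda|I_m|}{16M}\Big)\le\frac1{4M}+\frac{256M^2}{\lambda^2|I_m|}\le\frac1{2M}.
$$
So with probability at least $1/2$, we have $X_m\ge\lambda|I_m|/(16M)$ for every $m$.

The events $E_m=\{\tau_{m-1}\le L_{m-1},\ \tau_m\ge L_m\}$ cover the sample space, as one sees by taking the first $m$ with $\tau_m\ge L_m$. Hence some $m$ satisfies $\mathbb E[X_m\mathbf 1_{E_m}]\ge\lambda|I_m|/(32M^2)$.

On $E_m$, each job counted by $X_m$ has the wrong label, and that label binds through round $L_m$. The job is therefore mishandled by round $L_m$. Some $z$ attains at least the average. ∎

### C.2 Proof of Lemma 11

Let $\Xi_j$ be a random walk from zero whose steps are differences of independent $\mathrm{Bern}(\lambda)$ and $\mathrm{Bern}(p)$ variables. Then $Q^*(T)$ is distributed as $\max_{j\le T}\Xi_j$. By Hoeffding's lemma, $e^{\epsilon\Xi_j}$ is a supermartingale. Its maximal inequality, and Doob's inequality for the centered walk, give
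$$
\mathbb EQ^*(T)\le\min\{1/\epsilon,\,2\sqrt T\}. \tag{11}
$$

**Part 1.** Let $\Lambda_t$ be $pt$ minus the expected number of departures through round $t$. This lost capacity is nondecreasing in $t$ and equals $\mathbb EQ(t)+\epsilon t$.

Jobs that have had no attempt are still waiting, so $\Lambda_L$ is at least their expected number. Each wrong attempt loses at least $\Delta$, so $\Lambda_L$ is also at least $\Delta$ times the expected number of wrong first attempts. Hence $\Lambda_T\ge\Lambda_L\ge\Delta\,\mathbb EX/2$, and (11) completes the proof.

**Part 2.** Suppose first that in expectation at least $\beta w/2$ of the mishandled jobs have had no attempt. Then $R_T\ge\beta w/2-1/\epsilon\ge\beta w/4$ for small $\epsilon$, which suffices.

Otherwise, let $\gamma_t$ be $p$ minus the rate of the pair served in round $t$, with $\gamma_t=0$ if the queue is empty. In expectation, at least $\beta w/2$ of the last $w$ rounds have $\gamma_t\ge\Delta$.

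Let $V_j(q)$ be the expected queue length after $j$ oracle rounds, starting from $q$ jobs. Then $V_j(q)=\mathbb E[\Xi_j+\max\{q,-\min_{i\le j}\Xi_i\}]$. So for $q\ge1$,
$$
V_j(q)-V_j(q-1)=\mathbb P\Big(\min_{i\le j}\Xi_i>-q\Big)=:\pi_j(q).
$$
Telescoping $\mathbb EV_{T-t}(Q(t))$ over $t$ gives
$$
R_T=\sum_{t=1}^T\mathbb E\big[\gamma_t\,\pi_{T-t}(Q(t-1)+A_t)\big]. \tag{12}
$$

As $\epsilon\to0$, Donsker's theorem for triangular arrays shows that $(\epsilon\,\Xi_{\lfloor sw\rfloor})_{s\in[0,1]}$ converges to a Brownian motion with drift $-1$ and variance $2\lambda(1-\lambda)$. Its maximum is positive almost surely. With positive probability, it also stays above any given negative level. Hence there are $y,c'>0$, depending on $\beta$ and $\lambda$, such that for all small $\epsilon$,
$$
\mathbb P\Big(\max_{j\le w}\Xi_j<y/\epsilon\Big)\le\beta/4,\qquad \mathbb P\Big(\min_{j\le w}\Xi_j>-y/\epsilon\Big)\ge c' .
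$$

No pair has rate above $p$, and $T\ge2w$. So in each of the last $w$ rounds, $Q(t-1)$ stochastically dominates $\max_{j\le w}\Xi_j$. In expectation, at least $\beta w/4$ of these rounds therefore have both $\gamma_t\ge\Delta$ and $Q(t-1)\ge y/\epsilon$. Each such round contributes at least $c'\Delta$ to (12), and all other terms are nonnegative. ∎

## Appendix D Deferred proof for Section 5

*Proof of Lemma 13.* Fix a context $i$. Let $\chi_r=1$ if round $r$ is owned by $i$ and serves a context-$i$ job labelled $a^*(i)$, and let $\chi_r=0$ otherwise. As before, $O_r$ indicates a departure in round $r$.

When $\chi_r=1$, context-wise slack and Hoeffding's lemma bound the conditional mean of $e^{\epsilon(A_{r+1}-O_r)}$ by $e^{-\epsilon^2+\epsilon^2/4}\le1$. Apply the maximal inequality, with a union bound over $i$ and the starting round $s$. With probability at least $1-NTe^{-\epsilon L}$,
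$$
\sum_{r=s}^t\chi_r(A_{r+1}-O_r)<L\qquad\text{for all }i\text{ and all }s\le t<Kn. \tag{13}
$$
We work on this event. Within a context, only the newest job is ever served. Its waiting jobs therefore have consecutive heights starting from one.

**Claim.** Suppose window $a$ starts with at most $H_{a-1}$ jobs of context $i$, and one of its bands carries the label $a^*(i)$. Then no context-$i$ job in this window has a height above that band.

Suppose otherwise, and let the first such job arrive in round $t+1$. The waiting job $L$ places below it is at the bottom of the band. That job arrived in a round $s\le t$ of the same window, because its height exceeds $H_{a-1}$.

All context-$i$ jobs that arrive in rounds $s,\dots,t$ have heights in the band, so they are labelled $a^*(i)$. The job from round $s$ waits throughout these rounds. Thus every round in $[s,t]$ owned by $i$ has $\chi_r=1$.

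Each context-$i$ arrival in $[s,t]$ begins a spell of ownership, which the next arrival ends by round $t+1$. So $\sum_{r=s}^t\chi_rA_{r+1}$ is the number of context-$i$ arrivals in $[s,t]$. This equals the number in $[s+1,t+1]$. Also, $\sum_{r=s}^t\chi_rO_r$ is at most the number of context-$i$ departures in $[s,t]$.

The sum in (13) is therefore at least the difference of the two heights, which is $L$. This contradiction proves the claim.

In every window, band $a^*(i)$ carries the label $a^*(i)$. By induction, at most $H_a$ jobs of context $i$ remain after window $a$. In window $a^*(i)$, band 0 also carries that label. So every context-$i$ job in that window is labelled $a^*(i)$, and this server is a candidate. ∎

## Appendix E Auxiliary lemmas

The first result is a special case of Theorem 3.3 of Bartlett et al. (2005). Write $P_n$ for the empirical mean of an i.i.d. sample $X_1,\dots,X_n$ from $P$, and let $\varsigma_i$ be independent uniform signs.

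**Lemma 14.** Let $\Psi$ be a class of $[-1,1]$-valued functions with $P\psi^2\le4P\psi$. Suppose that, for some $\nu>0$ and every $r>0$,
$$
\mathbb E\sup_{\psi\in\Psi:\,P\psi\le r}\ \frac1n\sum_{i=1}^n\varsigma_i\psi(X_i)\le\nu\sqrt r .
$$
Then for every $u>0$, with probability at least $1-e^{-u}$, all $\psi\in\Psi$ satisfy $P\psi\le2P_n\psi+C(\nu^2+u/n)$. The constant $C$ is absolute.

The second is the distance-based Fano inequality (see Duchi and Wainwright, 2013), combined with Hoeffding's bound $e^{-J/8}$ on the relative size of a Hamming ball of radius $J/4$.

**Lemma 15.** Let $z$ be uniform on $\{1,2\}^J$, and let $\hat z$ be any random element of $\{1,2\}^J$. Then
$$
\mathbb P(\hat z\text{ and }z\text{ differ in at most }J/4\text{ coordinates})\le\frac{8\,(I(z;\hat z)+\log2)}J .
$$
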